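# Creation of Spurious Minima in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the squared loss of a two-layer ReLU network with Gaussian inputs and labels given by a target network of $n$ neurons. Adding neurons is known to annihilate some spurious minima and to spare others. We ask whether it can produce spurious minima in a landscape that had none, and prove that it can. For every $n\ge3$ and every input dimension $d\ge2$, there is an open set of targets for which all local minima are global at width $n$, while spurious minima exist at every larger width. The first added neuron creates a non-degenerate spurious minimum near the set of global minima, and further neurons do not remove it. The proof is analytic and uses no computer assistance.

## 1 Introduction

A common explanation for the success of gradient methods on wide networks is that extra neurons remove spurious (non-global local) minima. The standard model for testing this explanation is

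$$
f_W(x)=\sum_{i=1}^k\varphi(w_i\cdot x),\qquad 
\mathcal L(W)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\big[(f_W(x)-f_V(x))^2\big].\tag{1}
$$

Here $\varphi(z)=z_+=\max\{z,0\}$, the *student* $W\in M(k,d)$ is a $k\times d$ matrix with rows $w_i$, and the *target* $V\in M(n,d)$ has nonzero rows $v_j$. Positive second-layer weights can be absorbed into the rows. For $k\ge n$ the minimum value of $\mathcal L$ is zero.

For $V=I_d$, Arjevani and Field [1] showed that one or two added neurons turn several families of spurious minima into saddles. The transition they describe creates no new minima. They also studied *fossilization*: when neurons are added, each critical point, including the global minimum, spreads into a simplicial complex by splitting its rows. They noted that new non-degenerate critical points often appear as by-products.

Can these by-products spoil a landscape? That is, if $\mathcal L$ has no spurious minima at some width $k\ge n$, must the same hold at larger widths? The answer is no, and every over-parameterized width can fail.

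**Theorem 1.** *Let $n\ge3$ and $d\ge2$. There is a nonempty open set $\mathcal U\subset M(n,d)$ such that for every $V\in\mathcal U$:*

- *If $k=n$, the only local minima of $\mathcal L$ are the row permutations of $V$. Every other critical point with nonzero rows has a negative Hessian eigenvalue.*
- *If $k=n+1$, then $\mathcal L$ has a spurious minimum with positive definite Hessian.*
- *For every $k>n$, $\mathcal L$ has a spurious minimum.*

Taking $n=d$ gives invertible square targets, as in [1], in every dimension $d\ge3$.

The mechanism is visible for $n=3$. Take independent unit vectors $u,e$, a large $M$ and a small $h>0$, and let $V$ have rows $Mu$, $e-hu$, $-e-hu$. Since $\varphi(z)-\varphi(-z)=z$, reversing a set of rows with sum zero does not change a network's function. Hence the four rows

$$
(M-2h)u,\qquad -2hu,\qquad -e+hu,\qquad e+hu
$$

also have zero loss. At $h=0$ this point belongs to the fossil of $V$. For $h>0$ it detaches and becomes an isolated minimum, and a second perturbation of the target makes its loss positive. With three rows there is no fossil to detach from. Most of our work goes into showing that at exact width there is no spurious minimum anywhere else either.

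We now place the theorem among earlier results.

**Spurious minima and width.** Safran and Shamir [2] certified spurious minima for orthonormal targets and observed that they become rare when neurons are added. Conditions under which they become saddles are given in [1, 3], and evidence that some persist is given in [4]. The closest result to ours is due to Zimmermann, Grillo, Balakin and Loho [5, Theorem 11]. They construct a target with $n=3$, $d=2$ that has spurious minima for all $k\ge3$. Those minima are inherited from one that is already present at $k=n$. Spurious minima at arbitrary width are also known for other models [6, 7]. These results show that width can fail to repair a landscape, whereas Theorem 1 shows that it can cause the defect. Over-parameterization was previously known to destroy local convexity [3] and to slow convergence [8].

**Landscapes without spurious minima.** The published results of this kind that we know for (1) concern at most two target neurons [9, 10]. With a learned linear skip connection, planar targets have no spurious minima at any $k\ge n$ [5]. We use several ideas from [5]: the piecewise sinusoidal description of planar critical points, the instability of interlaced students, and the confinement of minima to the span of the target. The versions we need are proved here.

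The proof has three further ingredients.

- For targets with rapidly decreasing row norms, a rescaling argument reduces the critical point equations to a problem with a single target line.
- An analysis of that problem shows that every non-global planar critical point lies in an open half-plane. There a descent direction exists without a skip connection.
- At the created minimum, we show that one neuron resists every splitting.

**Organization of the paper.** Section 2 sets up the derivatives of the loss. Sections 3 and 4 treat the first- and second-order conditions at $k=n$, and Section 5 treats $k>n$. The longer proofs are in the appendix.

## 2 The residual and the loss function

Put $r=f_W-f_V$ and $\ell=\sum_iw_i-\sum_jv_j$, and define the *potential*

$$\Phi(w)=2\pi\,\mathbb E[r(x)\varphi(w\cdot x)].$$

It is positively homogeneous of degree one. Let $\sum^\pm$ denote the sum over the nonzero rows $y$ of $W$ minus the sum over the rows $y$ of $V$. For a unit vector $u$, let $\theta$ be the angle between $u$ and $y$, and let $\nu$ be the unit vector along $y-(y\cdot u)u$. The standard formulas [2, 3, 9] give

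$$
\begin{aligned}
\nabla\Phi(u)&=\gamma(u)u+\textstyle\sum^\pm(\pi-\theta)y,\qquad \gamma(u):=\sum^\pm|y|\sin\theta,\\
S(u)&:=\nabla^2\Phi(u)=\textstyle\sum^\pm|y|\sin\theta\,(I-uu^\top+\nu\nu^\top).
\end{aligned}\tag{2}
$$

In particular $S(u)u=0$, $\operatorname{tr}S(u)=d\,\gamma(u)$ and $\nabla\Phi(u)+\nabla\Phi(-u)=\pi\ell$.

Write $w_i=a_iu_i$ with $|u_i|=1$. Where all $a_i>0$, the function $2\pi\mathcal L$ is $C^2$ [3]. Its gradient has blocks $\nabla\Phi(u_i)$, and its Hessian has blocks

$$
H_{ij}=G_{ij}+\delta_{ij}\frac{S(u_i)}{a_i},\qquad 
G_{ij}=2\pi\,\mathbb E[\mathbf 1_{u_i\cdot x>0}\mathbf 1_{u_j\cdot x>0}\,xx^\top]=(\pi-\theta_{ij})I+\sin\theta_{ij}R_{ij}.\tag{3}
$$

Here $\theta_{ij}$ is the angle between $u_i$ and $u_j$. The map $R_{ij}$ exchanges these two vectors and vanishes on their orthogonal complement. The expressions in (2) and (3) are jointly continuous in the student and the target.

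Rows may shrink to zero in a limit, and we need to remember their directions.

**Definition 1.** A *configuration* is a list of $k$ masses $a_i\ge0$ and unit directions $u_i$, representing the rows $w_i=a_iu_i$. It is *critical* if $\nabla\Phi(u_i)=0$ for all $i$. It is *stable* if, in addition, the block matrix $[\sqrt{a_ia_j}\,G_{ij}+\delta_{ij}S(u_i)]$ is positive semidefinite.

Both conditions are closed jointly in the configuration and the target. We record three consequences.

First, at a critical configuration $\mathbb E[rf_W]=0$. Hence $a_i^2/2\le\mathbb Ef_W^2\le\mathbb Ef_V^2$, and

$$4\pi\mathcal L=-\textstyle\sum_j\Phi(v_j).\tag{4}$$

Second, every local minimum gives a stable configuration. This is clear if no row vanishes. If a row vanishes, minimality forces $\Phi\ge0$ and $\Phi(w_i)=0$ for all $i$. Then (4) holds and gives $r=0$.

Third, suppose a stable configuration has $a_i=0$, or $u_i=u_j$ for some $j\ne i$. Then

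$$S(u_i)\succeq0,\quad\text{and so}\quad\gamma(u_i)\ge0.\tag{5}$$

For two coinciding directions with positive masses, test with the blocks $\sqrt{a_j}\,\xi$ and $-\sqrt{a_i}\,\xi$.

**Lemma 1.** *Suppose $\mathcal L(W)=0$ and the rows of $W$ are nonzero and lie on distinct lines, except for one pair with opposite directions. Then the Hessian at $W$ is positive definite.*

*Proof.* Here $S=0$, so a null vector satisfies $\sum_i\mathbf 1_{u_i\cdot x>0}\,\xi_i\cdot x=0$ almost everywhere. Crossing the hyperplane of an unpaired row shows that its $\xi_i$ is zero. The two remaining terms have disjoint supports, so they vanish too. $\square$

**Planar configurations.** In $\mathbb R^2$ put $u_t=(\cos t,\sin t)$ and $u_t'=(-\sin t,\cos t)$, and abbreviate $\gamma(u_t),\Phi(u_t)$ to $\gamma(t),\Phi(t)$. A *sinusoid* is a linear combination of $\cos t$ and $\sin t$. The function $\gamma$ is continuous, $\pi$-periodic and piecewise sinusoidal. Its derivative jumps by $2|y|$ on the line of each student row $y$, and by $-2|y|$ on the line of each target row. With $\lambda(t)=-\ell\cdot u'_t$,

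$$
\gamma(t)-\lambda(t)=2r(u_t'),\qquad \frac{d}{dt}\nabla\Phi(u_t)=2\gamma(t)u_t',\qquad \Phi''+\Phi=2\gamma,\qquad 4\pi\mathcal L=\int_0^\pi(\gamma^2+\lambda^2).\tag{6}
$$

Call $t$ a *positive node* if $u_t$ is a student direction, and a *negative node* if $-u_t$ is one. Call a function *balanced* on an interval if it is $L^2$-orthogonal there to all sinusoids. At a critical configuration, $\nabla\Phi$ equals $0$ at positive nodes and $\pi\ell$ at negative nodes. Therefore:

**(N1)** $\gamma$ is balanced between any two nodes of the same sign.

**(N2)** If $p$ is a positive node and $q$ a negative node, in either order, then $\lambda(s)=\frac2\pi\int_q^p\gamma(t)\cos(t-s)\,dt$ for all $s$.

We call a function $g$ of the angle *convex* if $g''+g\ge0$ as a distribution, and *concave* if $g''+g\le0$. On an interval of length at most $\pi$ with midpoint $c$, these become the usual notions when $g(t)/\cos(t-c)$ is written as a function of $\tan(t-c)$. Sinusoids then become affine functions.

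We use the following elementary facts on an interval $[\alpha,\beta]$ of length $L<\pi$ and midpoint $c$.

**(F1)** A nonzero continuous balanced function changes sign at least twice, since otherwise some sinusoid has the same signs. If the function is also convex (concave), it has exactly two zeros and is positive (negative) at both ends.

**(F2)** Every sinusoid $\xi$ satisfies $\xi(\alpha)=\int_\alpha^\beta\xi K_\alpha$, where

$$K_\alpha(t)=2\,\frac{L\cos(t-\alpha)-\sin L\cos(\beta-t)}{L^2-\sin^2L},\qquad K_\alpha(\alpha)>0>K_\alpha(\beta).$$

The sinusoid $K_\beta$ is defined symmetrically.

**(F3)** The map $g\mapsto\frac2\pi\int_\alpha^\beta g(t)\cos(t-\cdot)\,dt$ multiplies $\cos(t-c)$ by $\vartheta_+$ and $\sin(t-c)$ by $\vartheta_-$, where $\vartheta_\pm=(L\pm\sin L)/\pi\in(0,1)$.

## 3 Graded targets and their critical points

Let $N=n-2$. The angle $\tau_*\in(3\pi/8,\pi/2)$ below is an absolute constant supplied by Lemma 3.

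**Definition 2.** A *graded target* has the $n$ planar rows

$$v_j=m_ju_{\tau_j}\quad(1\le j\le N),\qquad v_\pm=\pm\tfrac12m_{N+1}u_{\tau_{N+1}}.$$

The angles satisfy $0=\tau_1<\dots<\tau_N\le\pi/8$, $\tau_{N+1}=\tau_*$ and $\tau_j\le\tau_{j+1}/2$. The masses satisfy $m_{j+1}=\varepsilon m_j>0$ with $\varepsilon\le1/2$. We call $\mathbb Ru_{\tau_j}$ *line $j$*.

The $n$ rows thus occupy only $n-1$ lines.

**Definition 3.** A planar configuration is *one-sided* if its directions lie in an open half-plane and $\{\Phi>0\}$ has at most two components on the unit circle.

**Theorem 2.** *For every $n\ge3$ there is a graded target $V_0$ for which every planar critical configuration with $1\le k\le n$ and positive loss is one-sided.*

To study such a configuration, *normalize* it by scaling $W$ and $V$ together so that $4\pi\mathcal L=1$. Let $E_j$ be the sum of $-\Phi(v)$ over the target rows $v$ on line $j$. By (4), $\sum_jE_j=1$. We say that the configuration has *level $j$* if $E_j\ge1/n$. Some level always exists.

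The next lemma shows that a very heavy line cannot be a level. It is in the spirit of the test-function estimates of Zhou, Ge and Jin [11].

**Lemma 2.** *Consider a normalized planar critical configuration for a graded target. Suppose line $j$ makes angles at least $\delta$ with the other target lines. There is $C=C(\delta)$ such that, if $m_j\ge C$, each target row on line $j$ is within angle $Cm_j^{-2/3}$ of a student direction, and $E_j\le Cm_j^{-1/3}$.*

At level $j$, we will let the lighter lines vanish and the heavier lines collapse onto $\mathbb Ru_0$. The heavier rows are then inactive on the half-circle $\{u_t':0<t<\pi\}$, and the first identity in (6) takes the following form.

**Definition 4.** A *reduced system* consists of an angle $\tau\in(0,\pi]$, numbers $m_\pm\ge0$, a sinusoid $\lambda$, and finitely many positive nodes $p$ and negative nodes $q$ in $[0,\pi]$, with masses $a_p,a_q\ge0$. We require that $0$ is a positive node, that $\pi$ is a negative node, and that (N1) and (N2) hold for the function

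$$
\gamma(t)=\lambda(t)-2F(t)+2\sum_pa_p\sin(p-t)_++2\sum_qa_q\sin(t-q)_+\qquad(0\le t\le\pi),\tag{7}
$$

where $F(t)=m_+\sin(\tau-t)_++m_-\sin(t-\tau)_+$. We do not require $\gamma(0)=\gamma(\pi)$.

**Lemma 3.** *There is $\tau_*\in(3\pi/8,\pi/2)$ with the following property. Suppose a reduced system has $\gamma\not\equiv0$, and either*

*(i) $m_+>m_-=0$ and $\tau\le\pi/2$, or*

*(ii) $m_+=m_->0$ and $\tau=\tau_*$.*

*Then $\lambda\ne0$, and every positive node is smaller than every negative node.*

This ordering says that the student directions lie in an open half-plane. Lemmas 2 and 3 and Theorem 2 are proved in Appendix A.

## 4 The Hessian at exact width

Two lemmas, proved in Appendix B, turn Theorem 2 into a statement about minima in $\mathbb R^d$. The first adapts the interlacing argument of [5] to the loss (1).

**Lemma 4.** *Let $d=2$, and suppose the target rows span the plane and lie on at most $k-1$ lines. A stable configuration whose $k$ directions lie in an open half-plane has zero loss.*

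The first assertion of the next lemma is a second-order form of the confinement theorem of [5]. The second assertion deals with vanishing rows, and is what permits non-planar perturbations of the target.

**Lemma 5.** *Suppose the target rows lie in $\mathbb R^2\subset\mathbb R^d$. In a stable configuration with positive loss, every $w_i$ lies in $\mathbb R^2$. If some direction $u_i$ does not, then $\{\Phi>0\}$ has at least three components on the unit circle of $\mathbb R^2$.*

**Theorem 3.** *Let $k=n$. There is a neighborhood $\mathcal U_0$ of $V_0$ in $M(n,d)$ such that, for $V\in\mathcal U_0$, the only stable configurations are the row permutations of $V$.*

*Proof.* First take $V=V_0$, and suppose a stable configuration has positive loss. By Lemma 5, its nonzero rows form a planar critical configuration. By Theorem 2, $\{\Phi>0\}$ has at most two components on the circle. This also holds if there are no nonzero rows, since then $\Phi\le0$. Lemma 5 now shows that all $n$ directions are planar. They lie in an open half-plane by Theorem 2, contradicting Lemma 4.

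So the loss is zero. The jumps of $\gamma'$ show that the student has total mass $m_j$ on line $j$ and no mass elsewhere. The rows $v_1,\dots,v_N$ lie strictly on one side of line $N+1$. The equation $\ell=0$ therefore excludes student mass in the directions $-v_1,\dots,-v_N$, and then forces equal masses in the directions $v_\pm$. As $k=n$, the student is a row permutation of $V_0$.

Now let $V^s\to V_0$, with stable configurations $W^s$. By compactness and closedness, after passing to a subsequence and permuting rows we have $W^s\to V_0$. By Lemma 1 and continuity, the loss for $V^s$ is strictly convex on a fixed ball about $V_0$ for large $s$. Both $W^s$ and $V^s$ are critical points in this ball, so they coincide. $\square$

## 5 Over-parameterization

We now find targets in $\mathcal U_0$ with spurious minima at every width $k>n$.

### 5.1 One added neuron

**Theorem 4.** *Arbitrarily close to $V_0$ there are targets for which $\mathcal L$ has a critical point in $M(n+1,d)$ with positive loss and positive definite Hessian, and with a row direction $u$ such that $S(u)$ is positive definite on $u^\perp$.*

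*Proof.* Scale $V_0$ so that $v_\pm=\pm e$ with $e=u_{\tau_*}$, and write $v_1=Mu_0$. Fix a small $h>0$ and replace $v_\pm$ by $y_\pm=\pm e-hu_0$. Let $\alpha$ and $\beta$ be the angles of $-y_-$ and $y_+$, so that $\tau_N<\alpha<\beta<\pi$.

For small $\eta\ge0$, replace the target row $y_+$ by $(1+\eta)y_+$. Consider the student $\widetilde W_\eta$ with the $n+1$ rows

$$
-(1+\eta)y_+,\quad -y_-,\quad v_2,\dots,v_N,\quad w'=(M-2h)u_0+\eta y_+,\quad w''=-2hu_0+\eta y_+ .
$$

Its row sum equals that of the target, and $w'-w''=v_1$. Hence its $\ell$ is zero, and its function $\gamma$ is

$$\tilde\gamma(t)=|w'\cdot u_t'|+|w''\cdot u_t'|-|(w'-w'')\cdot u_t'|\ge0 .$$

For $\eta=0$ this vanishes, so $\widetilde W_0$ has zero loss. Its Hessian in $M(n+1,d)$ is positive definite by Lemma 1.

For $\eta>0$, the function $\tilde\gamma$ is supported, modulo $\pi$, on the interval around $\pi$ from the angle of $w''$ to the angle of $-w'$. The length of this interval and the height of $\tilde\gamma$ are both of order $\eta$. Its integral $E$ over a period is therefore of order $\eta^2$. Constants here and below may depend on $h$.

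The residual of $\widetilde W_\eta$ has $L^1$ norm $O(\eta^2)$ on the circle, so the gradient there is $O(\eta^2)$. By uniform strong convexity near $\widetilde W_0$, the planar loss has a critical point $W_\eta=\widetilde W_\eta+O(\eta^2)$. By (2) this point is critical in $M(n+1,d)$, and by continuity its Hessian there is positive definite.

The function $\gamma$ of $W_\eta$ equals $\tilde\gamma+O(\eta^2)$ uniformly. There are consecutive nodes

$$\alpha_\eta<\beta_\eta<p<q,\qquad\text{with signs }+,-,+,-,$$

within $O(\eta^2)$ of $\alpha$, $\beta$ and the two ends of the support of $\tilde\gamma$. For each sinusoid $\xi$ we have $\int_p^q\gamma\xi=E\xi(\pi)+O(\eta^3)$. Since $\xi(\pi)=-\xi(0)$, two applications of (N1) give

$$\int_{\beta_\eta}^p\gamma\xi=-\int_{\alpha_\eta}^{\beta_\eta}\gamma\xi=E\xi(0)+O(\eta^3).$$

Let $\gamma_L$ and $\gamma_R$ be the sinusoids that agree with $\gamma$ on $[\alpha,\beta]$ and $[\beta,\pi]$, respectively, outside $O(\eta)$-neighborhoods of the endpoints. They are $O(\eta^2)$, as is $\gamma$ on $[\alpha_\eta,p]$. Thus

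$$\int_\alpha^\beta\gamma_L\xi=-E\xi(0)+O(\eta^3),\qquad\int_\beta^\pi\gamma_R\xi=E\xi(0)+O(\eta^3).$$

In each identity take for $\xi$ the sinusoid $K_\beta$ of (F2) for the corresponding interval. On $[\alpha,\beta]$ we have $K_\beta(\alpha)<0<K_\beta(\beta)$, so $K_\beta(0)<0$. On $[\beta,\pi]$ we have $K_\beta(0)=-K_\beta(\pi)>0$. Hence both $\gamma_L(\beta)$ and $\gamma_R(\beta)$ are at least $c\eta^2$, for some $c>0$.

The only possible kinks of $\gamma$ near $\beta$ are $\beta$ and $\beta_\eta$. So $\gamma(\beta_\eta)$ equals $\gamma_L(\beta_\eta)$ or $\gamma_R(\beta_\eta)$, and is positive for small $\eta$. In particular the loss is positive. For the student direction $u=-u_{\beta_\eta}$, formula (2) gives

$$S(u)=\gamma(\beta_\eta)\,\big(I-uu^\top+u'_{\beta_\eta}u'^{\top}_{\beta_\eta}\big),$$

which is positive definite on $u^\perp$. $\square$

### 5.2 More added neurons

The principle that a suitable curvature sign preserves a minimum under splitting goes back to Fukumizu and Amari [12]; see also [5, 6]. We use the following form.

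**Lemma 6.** *Let $W$ be a local minimum with $w_1\neq0$ and $S(w_1/|w_1|)$ positive definite on $w_1^\perp$. Replacing $w_1$ by any finite list of positive multiples of $w_1$ with sum $w_1$ gives a local minimum with the same loss.*

*Proof.* Let $W'$ be close to the split matrix. Merge its split rows $w_i'$ into their sum $\bar w$. This gives a matrix $\overline W$ close to $W$, with potential $\overline\Phi$. Expanding the square in (1),

$$\mathcal L(W')\ge\mathcal L(\overline W)+\frac1{2\pi}\Big(\sum_i\overline\Phi(w_i')-\overline\Phi(\bar w)\Big).$$

By continuity of $S$, the Hessian of $\overline\Phi$ is positive semidefinite on a fixed open convex cone about $w_1$. A convex function that is homogeneous of degree one is subadditive. Hence $\mathcal L(W')\ge\mathcal L(\overline W)\ge\mathcal L(W)$. $\square$

*Proof of Theorem 1.* Choose a target from Theorem 4 in the interior of $\mathcal U_0$. Its non-degenerate minimum continues to all nearby targets, keeping positive loss and the positivity of $S$. Let $\mathcal U\subset\mathcal U_0$ be an open neighborhood on which this holds. The three assertions follow from Theorem 3, Theorem 4 and Lemma 6. $\square$

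## Concluding Comments

Absence of spurious minima is not monotone in the width, even for a realizable problem with Gaussian inputs and positive output weights. Fossilization explains why. At exact width the global minima of our target are non-degenerate, and small perturbations merely move them. One more neuron spreads them into a degenerate set, from which a perturbation can detach a new minimum. The failure occurs on an open set, so a genericity assumption on the target cannot exclude it.

Our targets are nearly planar and have very unequal row norms, and the created minima have small loss. The set $\mathcal U$ comes from compactness, and we give no estimate of its size or of the probability that training reaches these minima. We make no claim about $V=I_d$. A natural next problem is to determine which sets of integers occur as the widths at which a target has spurious minima.

## References

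[1] Y. Arjevani and M. Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088, 2022.

[2] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

[3] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.

[4] J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

[5] J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

[6] H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486, 2018.

[7] L. Huang, L. Pang, T. Wang and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.

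[8] W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.

[9] Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML, 2017.

[10] B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

[11] M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

[12] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.

[13] P. Duren. Harmonic Mappings in the Plane. Cambridge University Press, 2004.

## A Supplementary material for Section 3

### A.1 Proof of Lemma 2

We may assume $\delta\le1/8$. Let $v$ be a target row on line $j$, and let $\mu$ be the total student mass within angle $1/8$ of $-v$. We first show that

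$$\mu\le\tfrac34m_j+C.\tag{8}$$

The rows $v_1,\dots,v_N$ are inactive on the arc $D=\{u_t:5\pi/8\le t\le3\pi/2\}$, and $r$ has bounded $L^2$ norm on the circle.

If $j\le N$, then $f_W\ge\mu/2$ and $f_V\le m_j/4$ on the subarc $|t-\pi|\le\pi/8$. This gives (8).

If $j=N+1$, put $\hat v=v/|v|$. The arc $D$ has a subarc of length $\pi/8$ on which $-\hat v\cdot x\ge\cos(3\pi/8)>3/8$. On it, $f_W(x)\ge\frac23\mu|\hat v\cdot x|$ and $f_V(x)=\frac12m_j|\hat v\cdot x|$. This again gives (8).

Let $\beta$ be the angle from $v$ to the nearest student direction. If $\beta=0$, then $\Phi(v)=0$ and there is nothing to prove for this row. Otherwise put $\beta'=\min(\beta,\delta)$. Take a rescaled smooth bump $0\le\chi\le1$ with $\chi(\tau_j)=1$, supported within distance less than $\beta'$ of $\tau_j$. The jumps of $\gamma'$ give

$$2(m_j-\mu)\le-\int\gamma\,(\chi''+\chi)\le C\beta'^{-3/2}.$$

With (8), this shows that $\beta=\beta'\le Cm_j^{-2/3}$ once $m_j$ is large in terms of $\delta$.

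On each of $[\tau_j-\delta,\tau_j]$ and $[\tau_j,\tau_j+\delta]$, the function $\gamma$ is convex with $L^2$ norm at most one. It is therefore bounded below there by $-C(\delta)$. Integrate $\Phi''+\Phi=2\gamma$ from the nearest student direction, where $\Phi=\Phi'=0$. This gives $-\Phi(v)\le Cm_j\beta^2\le Cm_j^{-1/3}$. $\square$

### A.2 Proof of Lemma 3

The function $\gamma$ is convex on $[0,\tau]$ and on $[\tau,\pi]$, and concave between consecutive nodes. The reflection $t\mapsto\pi-t$ takes reduced systems to reduced systems. It exchanges the signs of the nodes and the numbers $m_\pm$.

**Step 1: $\lambda\ne0$.** Suppose $\lambda=0$. Then $\gamma$ is balanced between any two nodes. If $(0,\pi)$ contains a node, some interval between consecutive nodes has no interior kink, so $\gamma$ vanishes on it. By (F1) and continuity, $\gamma$ then vanishes on the adjacent intervals, and hence everywhere. This is excluded.

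So $\gamma=c\sin t-2F$ for a constant $c$. Orthogonality to $\cos t$ on $[0,\pi]$ gives $m_+\tau=m_-(\pi-\tau)$, which fails in cases (i) and (ii).

By (N2), it follows that no node has both signs, and that $\gamma$ does not vanish identically between nodes of opposite signs. It remains to exclude consecutive nodes $q<p$ with $q$ negative and $p$ positive. For such a pair, $0<q<p<\pi$.

**Step 2: $p\le\tau$ is impossible.** We first locate the nodes, for any $\tau<\pi$ and any $m_\pm$. By (N1), (F1) and convexity, $\gamma$ has signs $+,-,+$ on $[0,\tau]$, with exactly two zeros, both in $(0,p)$. Any two nodes of equal sign in $[0,\tau]$ must enclose both zeros. There is also a kink, and hence a node, between the zeros. It follows that $0,q,p$ are the only nodes in $[0,\tau]$, that $g:=-\gamma(q)>0$, and that $\gamma>0$ on $[p,\tau]$.

Let $q'>\tau$ be the next node. Since $\gamma$ is concave on $[p,q']$ and positive at $p$, it is not balanced there. So $q'$ is negative. Applying (F1) on $[q,q']$ gives $\gamma(q')<0$. If $q'<\pi$, this contradicts (F1) on $[q',\pi]$, where $\gamma$ is convex and balanced. Hence $q'=\pi$, and (7) yields

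$$2a_q\sin(\tau-q)=\gamma(\tau)-\lambda(\tau).\tag{9}$$

As $\gamma(0)$ and $\gamma(p)$ are positive, the jump of $\gamma'$ at $q$ satisfies

$$2a_q>g\big(\cot q+\cot(p-q)\big)\ge\frac{g\sin\tau}{\sin q\,\sin(\tau-q)}.\tag{10}$$

On $[\tau,\pi]$, of length $L=\pi-\tau$, (F2) gives $K_\tau(t)=A\cos(\tau-t)+B\sin(\tau-t)$ with

$$A=\frac{2(L-\sin L\cos L)}{L^2-\sin^2L},\qquad B=\frac{2\sin^2L}{L^2-\sin^2L}.$$

Both decrease with $L$. For $A$, this holds because it is the squared norm of evaluation at an endpoint. At $L=\pi/2$ we have $A<2.15$ and $B<1.37$. Put $\widetilde K=K_\tau+\frac2\pi\cos(\tau-\cdot)$. For $\tau\le\pi/2$ we obtain

$$K_\tau>0\ \text{ and }\ 0<\widetilde K<3.2\ \text{ on }[0,\tau],\qquad 3.2\max_{0\le s\le\tau}\Big(\sin s\,\tan\frac{\tau-s}2\Big)<\sin\tau.\tag{11}$$

For the last inequality put $\delta=\tau-s$ and use $\sin s\le\sin\tau\cos\delta$. The maximum of $\cos\delta\tan(\delta/2)$ occurs at $\tan^2(\delta/2)=\sqrt5-2$ and is less than $0.301$.

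By continuity, (11) also holds for $\tau$ slightly larger than $\pi/2$. We fix $\tau_*\in(3\pi/8,\pi/2)$ so that (11) holds for $\tau=\pi-\tau_*$.

Assume (11). By (F2) and (N1), $\gamma(\tau)\le\int_p^\pi\gamma K_\tau=-\int_q^p\gamma K_\tau$. On $[q,p]$ we have $-\gamma(t)\le g\sin(p-t)/\sin(p-q)$. With (N2), this gives

$$\gamma(\tau)-\lambda(\tau)\le-\int_q^p\gamma\widetilde K\le3.2\,g\tan\frac{p-q}2<\frac{g\sin\tau}{\sin q}.$$

This contradicts (9) and (10).

**Step 3: $q\ge\tau$ is impossible.** In case (ii), reflect and apply Step 2.

In case (i), the reflected first paragraph of Step 2 shows that $\gamma$ equals a sinusoid $\gamma_+$ on $[p,\pi]$, with $\gamma_+(p)<0<\gamma_+(\pi)$. Let $c=(q+p)/2$. Since $F=0$ on $[\tau,\pi]$, (7) gives $\gamma(c)\ge\gamma_+(c)\ge\lambda(c)$. By (N2) and (F3), $\lambda(c)=\vartheta_+\gamma(c)$ with $0<\vartheta_+<1$. Thus $\gamma(c)\ge0$, and so $\gamma_+(c)\ge0$. The nonzero sinusoid $\gamma_+$ then has two zeros in $[c,\pi]$, which is impossible.

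**Step 4: $q<\tau<p$ is impossible.** The function $\gamma$ is balanced and nonzero on $[0,p]$ and on $[q,\pi]$. In particular

$$\int_0^q\gamma\xi=\int_p^\pi\gamma\xi\qquad\text{for every sinusoid }\xi.\tag{12}$$

*(a) We have $\gamma(\tau)>0$.* Otherwise, convexity on both sides of $\tau$ makes $\{\gamma\le0\}$ an interval. By (F1) on $[0,p]$ and $[q,\pi]$, this interval lies inside $(q,p)$. That contradicts (12) with $\xi=\sin(t-\tau)$.

*(b) If $\gamma$ takes a negative value on $[0,q]$, then it equals a single sinusoid $\gamma_-$ there, and $\gamma_-(\tau)\ge\lambda(\tau)$.* By Step 2, a node in $(0,q)$ would give two consecutive nodes of equal sign in $[0,q]$. Then $\gamma$ would vanish between them, and convexity would give $\gamma\ge0$ on $[0,\tau]$. So there is no such node, and the inequality follows from (7). By Step 3, the same statement holds on $[p,\pi]$, with a sinusoid $\gamma_+$.

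*(c) The function $\gamma$ is not negative throughout $(0,q)$.* Suppose it is. By (12), $\int_p^\pi\gamma(t)\sin(t-s)\,dt>0$ for all $s\in[p,\pi]$. Taking $s=p$ and $s=\pi$ shows that $\gamma$ takes both signs on $[p,\pi]$. So (b) applies, and $\gamma_+$ has a zero $z\in(p,\pi)$. Taking $s=z$ shows that $\gamma_+$ is a positive multiple of $\sin(t-z)$. Hence $\lambda(\tau)\le\gamma_+(\tau)<0$. But $\tau\le\pi/2$, so (N2) gives $\lambda(\tau)=-\frac2\pi\int_0^q\gamma(t)\cos(\tau-t)\,dt>0$, a contradiction.

*(d) The function $\gamma$ is not negative throughout $(p,\pi)$.* Suppose it is. Using (12) as in (c), we get $\gamma_-=\rho\sin(z-t)$ with $\rho>0$ and $0<z<q$, and also $\int_0^q\gamma(t)\sin t\,dt<0$. The latter inequality reads $\sin q\cos(q-z)<q\cos z$. Therefore

$$\tan(\tau-z)>\tan(q-z)>\frac1q-\cot q\ge\frac q3>\frac z3,$$

and so $z\cos\tau<3\sin(\tau-z)$. On the other hand, (b) and (N2) give

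$$\rho\sin(\tau-z)\le\frac2\pi\int_0^q\gamma(t)\cos(\tau-t)\,dt\le\frac{2\cos\tau}\pi\int_0^z\gamma(t)\cos t\,dt=\frac\rho\pi\,z\sin z\cos\tau .$$

Since $3<\pi$, these two bounds are incompatible.

*(e) Conclusion.* If $\gamma(q)$ and $\gamma(p)$ were both nonnegative, then by (a) and (b) $\gamma$ would change sign at most once on $[0,p]$, contrary to (F1). So at least one of them is negative.

If $\gamma(q)<0$, then (b) and (c) give $\gamma_-=\rho\sin(z-t)$ with $\rho>0$ and $0<z<q$. As $\tau\le\pi/2$, we get $0>\gamma(q)\ge\gamma_-(\tau)\ge\lambda(\tau)$.

If $\gamma(p)<0$, then (b) and (d) give $\gamma_+=\rho\sin(t-z)$ with $\rho>0$ and $p<z<\pi$. We claim that $\sin(z-p)\le2\sin(z-\tau)$. In case (ii) this follows from $z-\tau<5\pi/8$. In case (i) let $c=(p+\pi)/2$. By (7), (N2) and (F3), $\gamma(c)\ge\lambda(c)=-\vartheta_+\gamma(c)$, so $\gamma(c)\ge0$ and $z\le c$. Then $z-p\le z-\tau\le\pi-(z-p)$, which proves the claim. Hence $0>\gamma(p)\ge2\gamma_+(\tau)\ge2\lambda(\tau)$.

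In all cases, $\lambda(\tau)<0$, $\gamma(q)\ge\lambda(\tau)$ and $\gamma(p)\ge2\lambda(\tau)$. Evaluating (N2) on the two sinusoidal pieces of $[q,p]$ gives

$$\pi\lambda(\tau)=(p-q)\gamma(\tau)+\gamma(q)\sin(\tau-q)+\gamma(p)\sin(p-\tau)>3\lambda(\tau).$$

This is impossible for $\lambda(\tau)<0$. $\square$

### A.3 Proof of Theorem 2

**The sign of the potential.** Suppose the directions of a planar critical configuration span a closed arc $\mathcal C$ of length less than $\pi$. Between consecutive directions in $\mathcal C$, $\gamma$ is concave, so $\{\gamma>0\}$ is an interval. By (6), $\Phi$ is successively concave, convex and concave there, where some pieces may be absent. It has double zeros at both ends. Hence $\Phi\le0$ on $\mathcal C$.

On each of the two arcs joining $\mathcal C$ to $-\mathcal C$, $\Phi$ has the same convexity pattern and a double zero at one end. So $\{\Phi>0\}$ meets each of these arcs in a connected set. A third component of $\{\Phi>0\}$ would have both endpoints in $-\mathcal C$. The configuration is therefore one-sided whenever $\Phi$ has at most one zero on $-\mathcal C$.

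**Choice of parameters.** We prove two claims.

1. Let $2\le j\le N+1$ and fix $\tau_j,\dots,\tau_{N+1}$. There is $\kappa>0$ such that, for any admissible remaining angles in $[0,\kappa]$, all level $j$ configurations are one-sided once $\varepsilon$ is small enough in terms of all the angles.
2. For any fixed admissible angles, all level $1$ configurations are one-sided once $\varepsilon$ is small enough.

The theorem follows by choosing $\tau_N,\tau_{N-1},\dots,\tau_2$ in this order, and then $\varepsilon$.

At level $j$, Cauchy–Schwarz gives $|\Phi|\le\sqrt\pi$ on the circle, so $m_j\ge1/(n\sqrt\pi)$. Lemma 2 bounds $m_j$ from above in terms of $n$ and the fixed angles only.

If a claim fails, there is a sequence of normalized level $j$ configurations that are not one-sided, with $\varepsilon\to0$. For $j\ge2$ we may also take $\tau_1,\dots,\tau_{j-1}\to0$. In that case $m_1\ge m_j/\varepsilon$, and at each stage $\varepsilon$ can be chosen arbitrarily small. By Lemma 2 we may thus assume that a student direction tends to $u_0$.

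**The limit.** Pass to a subsequence along which $k$ is constant, $\gamma$ converges weakly in $L^2(0,\pi)$, and $m_j$, $\ell$ and all directions converge. By (6), $\nabla\Phi$ converges uniformly on the circle. Conditions (N1) and (N2) pass to the limit. Since $E_j\ge1/n$, the limiting $\Phi$ is nonzero. Its gradient vanishes at a student direction, so the limiting $\gamma$ is nonzero too.

Suppose $j\ge2$. On each compact subarc of $\{u'_t:0<t<\pi\}$, the heavier target rows are eventually inactive, as are the student rows whose directions tend to $u_0$. The lighter target rows tend to zero. Thus $f_V$, and hence $f_W$, is bounded in $L^2$ on each such subarc. Every limiting direction other than $u_0$ is active on one of these subarcs. The corresponding masses are therefore bounded, and we may assume that they converge. The first identity in (6) now becomes (7), and Lemma 3 applies.

If $j=1$, all masses are bounded, and a subsequence converges to a critical configuration for the single row $v_1$. Rotate and reflect so that a student direction nearest to $v_1$ is $u_0$ and $v_1$ has angle $\tau\in[0,\pi]$. Here $\tau\neq0$, because $\Phi(v_1)<0$. This is again a reduced system. For $\tau\le\pi/2$, Lemma 3 applies. For $\tau>\pi/2$ its conclusion holds directly, since $\ell$ and all student directions have negative inner product with $v_1$.

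So in every case the limit has $\ell\ne0$, and its last positive node $p$ precedes its first negative node $q$. Its directions span the arc $\mathcal C=[q-\pi,p]$, of length less than $\pi$. The directions along the sequence eventually span arcs converging to $\mathcal C$. We show that their potentials eventually have at most one zero on the opposite arcs, which is the desired contradiction.

**Case $\tau\in[p,q]$.** By (N1), the limiting $\gamma$ vanishes on $[0,\pi]\setminus[p,q]$. Thus $\nabla\Phi=0$ on $\mathcal C$ and $\nabla\Phi=\pi\ell$ on $-\mathcal C$. The limiting $\Phi$ has at most one zero on $-\mathcal C$, and that zero is simple. Convergence in $C^1$ gives the assertion.

**Case $\tau\notin[p,q]$.** On $[p,q]$, of length $L<\pi$ and midpoint $c$, we have $\gamma=\lambda-2F$, and $F$ is a nonnegative sinusoid. Use subscripts $+$ and $-$ for the coefficients of $\cos(t-c)$ and $\sin(t-c)$. By (N2) and (F3),

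$$\lambda_\pm=\frac{2\vartheta_\pm}{1+\vartheta_\pm}F_\pm .$$

Nonnegativity gives $|F_-|\le F_+\cot(L/2)$, and $F_+>0$ because $\lambda\neq0$. Moreover

$$\frac{\vartheta_-(1+\vartheta_+)}{\vartheta_+(1+\vartheta_-)}<\tan^2\frac L2 .$$

Indeed, the left side is less than $1$, which suffices for $L\ge\pi/2$. For $L<\pi/2$ it is less than $2\vartheta_-/\vartheta_+\le2L^2/9$.

It follows that $|\lambda_-|<\lambda_+\tan(L/2)$. Since $\ell\cdot u_t=\lambda(t+\pi/2)$, this says that $\ell\cdot u>0$ on $\mathcal C$. The same is eventually true along the sequence. There $\Phi(-u)=\Phi(u)-\pi\ell\cdot u<0$ for every $u$ in the spanned arc, so the opposite arc contains no zero. $\square$

## B Supplementary material for Section 4

### B.1 Proof of Lemma 4

Let $\phi_1<\dots<\phi_l<\phi_1+\pi$ be the distinct student angles. Call the intervals $[\phi_i,\phi_{i+1}]$ *inner*, and call $[\phi_l,\phi_1+\pi]$ *outer*. The function $\gamma$ is concave on all of them and balanced on the inner ones. By (F1) and continuity, either $l\ge2$ and $\gamma$ vanishes on all inner intervals, or $\gamma(\phi_i)<0$ for all $i$. For $l=1$ the latter holds because the target spans the plane.

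In the first case, concavity gives $\gamma\ge0$ on the outer interval. There $f_W(u_t')=0$, so $\lambda\ge\gamma$ by (6). By (N2), $\pi|\ell|^2=-2\int_{\rm outer}\gamma\lambda\le0$. Hence $\lambda=0$, then $\gamma=0$, and the loss is zero.

In the second case we find a direction of negative curvature. By (5), $l=k$ and all masses are positive. Each of the $k-1$ inner intervals has a target kink in its interior. So each has exactly one, and there are no other target kinks. Put $g_i=-\gamma(\phi_i)>0$.

Vary the rows by vectors $\xi_i$ with $\sum_i\xi_i=0$. The first variation of $f_W$ is then even. That of $\gamma$ is the $\pi$-periodic function given on $(\phi_1,\phi_1+\pi)$ by

$$\chi(t)=2\sum_{\phi_i>t}\xi_i\cdot u_t'.$$

It vanishes on the outer interval, and it can be prescribed as an arbitrary sinusoid on each inner interval. Write $[\cdot]_i$ for the jump at $\phi_i$, so that $[\gamma']_i=2a_i$. By (3), the Hessian form equals

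$$\int\chi^2-\sum_i\frac{g_i[\chi]_i^2}{[\gamma']_i}\ \le\ \int\chi^2+\sum_i\Big(\frac{2[\chi]_i}{g_i}+\frac{[\gamma']_i}{g_i^3}\Big).$$

The integrals are over one period, and the inequality follows by completing squares. The right side is the sum, over the inner and outer intervals $[\alpha,\beta]$, of

$$T=\int_\alpha^\beta\chi^2+\frac{2\chi(\alpha)}{g_\alpha}-\frac{2\chi(\beta)}{g_\beta}+\frac{\gamma'(\alpha)}{g_\alpha^3}-\frac{\gamma'(\beta)}{g_\beta^3}.$$

Here $g_\alpha=-\gamma(\alpha)$, $g_\beta=-\gamma(\beta)$, and values are taken from inside the interval. It suffices to make every $T$ negative.

On the outer interval $\gamma$ is a negative sinusoid. So $\gamma'/(-\gamma)^3$ is strictly increasing, and $T<0$.

On an inner interval, translate the target kink to $0$ and write $[\alpha,\beta]=[-x,y]$ and $L=x+y$. Then $\gamma$ is the unique balanced function of the form $-m|\sin t|$ plus a sinusoid, where $m$ is the target mass on that line. Regard it as depending on $x$ and $y$. Differentiating the balance condition gives $\partial_x\gamma=g_\alpha K_\alpha$, and hence

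$$\partial_xg_\alpha=\gamma'(\alpha)-g_\alpha K_\alpha(\alpha),\qquad\partial_xg_\beta=-g_\alpha K_\alpha(\beta).$$

With the symmetric formulas for $\partial_y$, the choice $\chi=K_\beta/g_\beta-K_\alpha/g_\alpha$ gives

$$T=g_\alpha^{-2}\,\partial_x\log\frac{g_\alpha}{g_\beta}+g_\beta^{-2}\,\partial_y\log\frac{g_\beta}{g_\alpha}.$$

By symmetry it remains to show that $\partial_x(g_\alpha/g_\beta)<0$. From (F2),

$$g_\alpha=2m\,\frac{Ly\sin x-x\sin L\sin y}{L^2-\sin^2L},\qquad\text{so}\qquad\frac{g_\alpha}{g_\beta}=\frac{X-ZY}{Y-ZX},$$

where $X,Y,Z\in(0,1)$ are the values of $(\sin t)/t$ at $x,y,L$. Put

$$b(t)=\frac{\sin t-t\cos t}{t^2-\sin^2t}>0 .$$

Differentiation gives

$$\partial_x\frac{g_\alpha}{g_\beta}=-\frac{1-Z^2}{(Y-ZX)^2}\Big(b(x)\,Y(1-X^2)-b(L)(Y^2-X^2)\Big).$$

Since $Y(1-X^2)$ is positive and at least $Y^2-X^2$, it is enough to show that $b$ is strictly decreasing on $(0,\pi)$.

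Put $P=1-t\cot t$ and $Q=t^2/P-2$. Then $P(P+Q)=t^2/\sin^2t-1>0$, and

$$\frac{t\,b'(t)}{b(t)}=Q-\frac2{P+Q}.$$

This is negative if $Q\le0$. The cotangent series gives $P\ge t^2/3+t^4/45$. Hence $Q\le1$ and $PQ\le t^2/3-2t^4/45\le5/8$. For $Q>0$ we therefore have $Q(P+Q)<2$, and the expression is again negative.

Every $T$ is thus negative, contradicting stability. $\square$

### B.2 Proof of Lemma 5

**Nonzero rows.** Restrict to indices with $a_i>0$, for which $H\succeq0$. Let $e\perp\mathbb R^2$, and put $\zeta_i=u_i\cdot e$ and $z_i=a_i\zeta_i$. By (2) and (3),

$$\frac1d\sum_jz_j\operatorname{tr}H_{ij}=\gamma(u_i)\zeta_i+\sum_j(\pi-\theta_{ij})z_j=e\cdot\nabla\Phi(u_i)=0.\tag{13}$$

As $\xi$ runs over an orthonormal basis of $\mathbb R^d$, the values of the form $H$ on the vectors $(z_j\xi)_j$ therefore sum to zero. Each such vector lies in $\ker H$, so $\sum_jz_jH_{ij}=0$ for every $i$. Apply this matrix to $u_i$ and project onto $u_i^\perp$:

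$$\sum_jz_j\sin\theta_{ij}\,(u_j-\cos\theta_{ij}\,u_i)=0 .$$

Taking the inner product with $a_ie$ and summing over $i$ gives

$$\sum_{i<j}a_ia_j\sin\theta_{ij}\,\big(\zeta_i^2+\zeta_j^2-2\zeta_i\zeta_j\cos\theta_{ij}\big)=0 .$$

Every term is nonnegative. If some $\zeta_i\neq0$, then $\sin\theta_{ij}=0$ for all $j$. In that case $u_i^\top(\sum_jz_jH_{ij})u_i=0$ reads $\sum_j(\pi-\theta_{ij})z_j=0$, and (13) gives $\gamma(u_i)=0$. But only target rows contribute to $\gamma(u_i)$, and each contributes negatively. So all nonzero rows are planar.

**Directions of zero mass.** Suppose $a_i=0$ and $u_i\notin\mathbb R^2$. Work in the three-dimensional space $\mathbb R^2+\mathbb Ru_i$, on the closed unit hemisphere that is bounded by the circle of $\mathbb R^2$ and contains $u_i$. Let $e$ be its pole and put $\zeta=u\cdot e$.

By (2), $e\cdot\nabla\Phi=\zeta\gamma$ and $\Delta_S\Phi+2\Phi=3\gamma$, where $\Delta_S$ and $\nabla_S$ denote the spherical Laplacian and gradient. On the open hemisphere, $\Phi$ is therefore an analytic solution of

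$$\Delta_S\Phi=\Phi+3\zeta^{-1}\,e\cdot\nabla_S\Phi.\tag{14}$$

It is nonzero by (4). By (14), it has no positive local maximum and no negative local minimum in the open hemisphere.

At $u_i$, criticality gives $\gamma=0$. Then $S(u_i)$ has trace zero, so it vanishes by (5). Hence $\Phi$ vanishes to order at least three at $u_i$. By (14), its leading Taylor term in normal coordinates is harmonic. There are thus six short rays from $u_i$ along which $\Phi$ has alternating strict signs.

We finish with the nodal-domain argument familiar from the Radó–Kneser–Choquet theorem [13]. Suppose two of the three positive rays lie in the same component of $\{\Phi>0\}$ on the closed hemisphere. They can be joined by a path in that component, and the path can be moved off the boundary. This gives a Jordan curve through $u_i$ that leaves $u_i$ along the two rays and elsewhere lies in $\{\Phi>0\}$. The curve encloses an initial part of a negative ray. So $\Phi$ has a negative interior minimum, which is impossible.

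The three positive rays therefore lie in distinct components. Each component meets the boundary circle, since otherwise it would contain a positive interior maximum. Hence $\{\Phi>0\}$ has at least three components on that circle. $\square$
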